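\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\dist}{\operatorname{dist}}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{prob}[thm]{Problem}

\title{Nearly isosceles triangles and the solution set of ordinal embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ellenberg and Jain asked how close to $[0,1]^d$, in Hausdorff distance, a set with no $\beta$-isosceles triangle can be. We show that the answer lies between $\beta^{1/(d-1)}$ and $\beta^{1/(d+1)-o(1)}$, whereas random constructions stop at $\beta^{1/(2d)}$. Our bounds are uniform in $d$, and they agree up to an absolute constant once $d\geq\sqrt{\log(1/\beta)}$. The examples come from lattices whose inner product has rank one modulo a large prime. For the corresponding question about side lengths in the $\ell_1$ and $\ell_\infty$ metrics we find the exact exponent. We also show that the solution set of a planar ordinal embedding problem can be disconnected modulo similarities, and can have any finite complex as a homotopy retract.
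\end{abstract}

\section{Introduction}

In {\em ordinal embedding} one is told, for each triple of indices $(i,j,k)$, whether $x_i$ is nearer to $x_j$ than to $x_k$, and one tries to recover $x_1,\ldots,x_n$ from these {\em triplet comparisons}. Two $n$-tuples giving the same answers are called {\em weakly isotonic}. For a tuple $x$ in $[0,1]^d$, let $P_x\subset([0,1]^d)^n$ be the set of tuples weakly isotonic to $x$, with the metric $\max_i|x_i-y_i|$. Write $\delta_H(x)$ for the Hausdorff distance between $x$ and the cube.

Kleindessner and von Luxburg \cite{KvL} and Arias-Castro \cite{ac} proved that ordinal data determine the points up to similarity in the limit where they fill out a domain. Ellenberg and Jain \cite{EJ} found the exponent of convergence on the interval. Their extremal examples, built from Graham's progression-free sets with small gaps \cite{graham}, have a strong property: $P_x$ contains a whole ball of radius $n^{-1-\eps}$ about $x$. They asked for examples of this kind that fill out a cube of higher dimension.

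The size of such a ball is governed by nearly isosceles triangles. Define the {\em margin} of a set $S$ by
\[
\mu(S)=\min\big|\,|a-b|-|a-c|\,\big|,
\]
the minimum being over distinct $a,b,c\in S$. Moving every point by less than $\mu/4$ changes no comparison, while moving one point by $\mu$ can create a tie. So the largest ball about $x$ in $P_x$ has radius between $\mu/4$ and $\mu$. Sorting the distances from one point gives
\begin{equation}\label{eq:pigeon}
\mu(S)\leq \sqrt d/(n-2)
\end{equation}
for any $n\geq3$ points of the cube.

Following \cite{EJ}, call a triple of distinct points, collinear or not, {\em $\beta$-isosceles} if one of them is within $\beta$ of the perpendicular bisector of the other two. A set with margin greater than $2\beta$ has no such triple. Problem 6 of \cite{EJ} asks for the value of
\[
\alpha_d(\beta)=\inf\{\delta_H(S): S\subset[0,1]^d\text{ has no $\beta$-isosceles triple}\}.
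\]
Let $\alpha_d^*(\beta)\geq\alpha_d(\beta)$ be the same infimum taken over sets with margin greater than $2\beta$.

Among $n$ random points the expected number of $\beta$-isosceles triples has order $n^3\beta$. Deleting a point from each is therefore useful only for $\beta$ up to about $n^{-2}$, which corresponds to Hausdorff distance $\beta^{1/(2d)}$. Later work has concentrated on exactly isosceles triangles in the $N\times N$ grid \cite{patternboost,CMPSY,korsky}. The largest published sets avoiding them, due to Korsky \cite{korsky}, have $n\asymp N$ points, so the margin guaranteed by integrality is again $n^{-2}$. Our main result replaces the exponent $2$ by $1+1/d$, for sets that are as evenly spread as possible.

\begin{thm}\label{th:main}
Let $d,m\geq2$, and divide $[0,1)^d$ into $n=m^d$ cubes of side $1/m$. One can choose a point in each cube so that the resulting set $S$ has
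\[
\mu(S)\geq n^{-1-1/d}\exp\big(-C(d+\sqrt{\log n})\big),
\]
where $C$ is an absolute constant.
\end{thm}

Thus a ball of radius $n^{-1-\eps}$ occurs in every dimension $d>1/\eps$, together with the least possible order of Hausdorff distance. For the problem of Ellenberg and Jain we get the following bounds.

\begin{thm}\label{th:problem}
There are absolute constants $c,C>0$ such that, for all $d\geq2$ and $0<\beta<1$, writing $L=\log(1/\beta)$,
\[
c\sqrt d\,\beta^{1/(d-1)}\ \leq\ \alpha_d(\beta)\ \leq\ \alpha_d^*(\beta)\ \leq\ C\sqrt d\,\beta^{1/(d+1)}e^{C\sqrt L/d}.
\]
Moreover $\alpha_d^*(\beta)\geq c\sqrt d\,\beta^{1/d}$, and $\alpha_d(\beta)=\Omega_d(\beta^{1/(d-1+1/d)})$.
\end{thm}

In particular, $\alpha_d(\beta)$ is within an absolute constant factor of $\sqrt d\,\beta^{1/d}$ whenever $d\geq\sqrt L$. For fixed $d$ a gap between the exponents remains, and we do not close it.

The construction starts from the identity
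\begin{equation}\label{eq:uv}
|a-b|^2-|a-c|^2=(b-c)\cdot(b+c-2a).
\end{equation}
On the line the right side vanishes only if one of its factors does, which is why it suffices there to avoid arithmetic progressions. In higher dimensions the factors can also be perpendicular. We find lattices in which they never are, even approximately. Below, a {\em cube of side $h$} is a translate of $[0,h)^d$.

\begin{prop}\label{pr:lattice}
There is an absolute constant $A$ such that for all $d\geq2$ and $N\geq2$ some lattice $\Lambda\subset\R^d$ has the following properties.
\begin{itemize}
\item[(a)] Every cube of side $3A/N$ meets $\Lambda$.
\item[(b)] All nonzero $u,v\in\Lambda\cap[-2,2]^d$ satisfy $|u\cdot v|\geq N^{-d-1}$.
\item[(c)] Some homomorphism $\Lambda\to\Z$ maps $\Lambda\cap[0,1]^d$ injectively into $[0,AN^d)$.
\end{itemize}
\end{prop}

We will see that the exponent in (b) cannot be improved.

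\begin{exmp}
Give $\Z^2$ the squared length $Q(i,j)=21i^2+4ij+25j^2$. This is a nearly square lattice of prime discriminant $521$, and $25Q(i,j)=521i^2+(2i+25j)^2$. Modulo $521$, the inner product of two vectors is therefore a unit times the product of their values of $2i+25j$. That linear form is nonzero modulo $521$ on every nonzero vector with $|i|,|j|\leq19$, so no two such vectors are perpendicular. The only isosceles triples in a $10\times10$ patch are the arithmetic progressions.
\end{exmp}

The closest earlier argument is \cite[Lemma 2.1]{korsky}, which confines grid points to a line modulo a prime $p$ and uses the fact that two nonzero multiples of its direction are not perpendicular. A sublattice of $\Z^d$ obtained in that way has discriminant $p^{2(d-1)}$. Our gain comes from choosing the lattice freely: the inner product can then have rank one modulo $p$ with discriminant only $p^{d-1}$. The remaining progressions are removed by Behrend's method \cite{behrend}, with some care to leave no holes.

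For norms such as $\ell_1$ and $\ell_\infty$, a different lattice gives the exact exponent.

\begin{thm}\label{th:poly}
Let $d\geq2$, and measure distance by a norm that is the maximum of finitely many linear forms with integer coefficients. For every $m\geq2$ one can choose a point in each of the $n=m^d$ cubes so that the margin is at least $n^{-1}\exp(-C\sqrt{\log n})$, with $C$ depending only on the norm.
\end{thm}

A set with $\delta_H\leq\alpha$ has $\Omega(\alpha^{-d})$ points, and \eqref{eq:pigeon} holds in any norm up to a constant. So for these norms the largest margin of such a set is $\alpha^{d+o(1)}$.

These results say that $P_x$ can contain a large ball. Ellenberg and Jain also pointed out that $P_x$ was not known to be convex or connected. Our last result shows that its topology can be arbitrarily complicated, even when $x$ is dense and has no ties.

\begin{thm}\label{th:top}
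Let $\Delta$ be a nonempty finite simplicial complex and let $\alpha>0$. There are a tuple $x$ in $[0,1]^2$, with positive margin and $\delta_H(x)\leq\alpha$, and continuous maps $\sigma:\Delta\to P_x$ and $\rho:P_x\to\Delta$, such that $\rho$ is invariant under similarities and $\rho\circ\sigma$ is homotopic to the identity.
\end{thm}

Hence $P_x$ can have arbitrarily many components modulo similarities, and its homology contains that of $\Delta$ as a direct summand. The idea of encoding polynomial conditions in a configuration goes back to Mn\"ev \cite{mnev} and, for linkages, to Kapovich and Millson \cite{KM}. The extra difficulty here is that all the triplet comparisons must be held fixed, including those unrelated to the encoding.

Section~\ref{s:upper} contains the constructions of sets with large margin, Section~\ref{s:lower} the opposite bounds, and Section~\ref{s:top} the proof of Theorem~\ref{th:top}. We end with the problem that remains.

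\section{Upper bounds: proofs of Proposition~\ref{pr:lattice} and Theorems~\ref{th:main} and \ref{th:poly}}
\label{s:upper}

The lattice is made by gluing $d$ one-dimensional lattices in a chain; see \cite[Chapter 4]{CS} for gluing in general.

\begin{proof}[Proof of Proposition~\ref{pr:lattice}]
By the prime number theorem for arithmetic progressions, there is an absolute constant $A\geq169$ such that $[X,AX]$ contains a prime congruent to $1$ modulo $65$ for every $X\geq1$. Put $M_0=1$. For $1\leq k<d$, let $M_k$ be the least power of $25$ (if $k$ is odd) or of $169$ (if $k$ is even) that is at least $N^k$. Let $M_d=p$ be a prime in $[N^d,AN^d]$ with $p\equiv1\pmod{65}$. Then
\begin{equation}\label{eq:ratio}
M_{k-1}/M_k\leq A/N\qquad(1\leq k\leq d).
\end{equation}

Let $1\leq k<d$, and let $\ell\in\{5,13\}$ be the prime dividing $M_k$. Each of $-1$, $M_{k-1}$ and $M_{k+1}$ is a nonzero square modulo $\ell$. By Hensel's lemma there is an integer $r_k$, prime to $M_k$, with
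\begin{equation}\label{eq:glue}
M_{k+1}+r_k^2M_{k-1}\equiv0\pmod{M_k}.
\end{equation}
Define
\[
Y=\{y\in\Z^d:\ y_{k+1}\equiv r_ky_k \ (\mathrm{mod}\ M_k)\text{ for }1\leq k<d\},\qquad
B(y,z)=\sum_{k=1}^d\frac{y_kz_k}{M_{k-1}M_k}.
\]

We claim that $B(y,z)\in p^{-1}\Z$ for $y,z\in Y$. Fix $\ell\in\{5,13\}$. No two consecutive moduli are divisible by $\ell$, so the terms with $\ell$ in the denominator fall into disjoint pairs, numbered $k$ and $k+1$ with $\ell\mid M_k$. Such a pair has sum
\[
\frac{M_{k+1}y_kz_k+M_{k-1}y_{k+1}z_{k+1}}{M_{k-1}M_kM_{k+1}}.
\]
By \eqref{eq:glue} the numerator is divisible by $M_k$. So neither $5$ nor $13$ divides the denominator of $B(y,z)$, and the claim follows. The prime $p$ occurs only in the denominator of the last term. Therefore
\begin{equation}\label{eq:nonzero}
|B(y,z)|\geq1/p\qquad\text{if } y,z\in Y\text{ and } p\nmid y_dz_d.
\end{equation}

Put $\kappa=3\sqrt{A/N}$, and let $\Lambda$ be the image of $Y$ under the linear map
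\[
\iota(y)=\big(\kappa y_k/\sqrt{M_{k-1}M_k}\big)_{k=1}^d .
\]
Then $\iota(y)\cdot\iota(z)=\kappa^2B(y,z)$.

Once $y_1,\ldots,y_{k-1}$ are chosen, $y_k$ may be any member of a certain class modulo $M_{k-1}$. The available values of the $k$th coordinate of $\iota(y)$ then have spacing $\kappa\sqrt{M_{k-1}/M_k}\leq3A/N$. Choosing the coordinates in order proves (a).

Suppose that $\iota(y)\in[-2,2]^d$. By \eqref{eq:ratio}, $|y_k|\leq\frac23M_k$ for all $k$. If $p\mid y_d$, then $y_d=0$. Since $r_{d-1}$ is prime to $M_{d-1}$, this gives $M_{d-1}\mid y_{d-1}$ and so $y_{d-1}=0$. Continuing downwards gives $y=0$. Hence \eqref{eq:nonzero} applies to any two nonzero vectors of $\Lambda\cap[-2,2]^d$, and their inner product has absolute value at least $\kappa^2/p\geq9N^{-d-1}$. This proves (b). The same argument shows that the homomorphism $\iota(y)\mapsto y_d$ satisfies (c).
\end{proof}

The next lemma thins out a set without emptying any cube. It plays the part that Graham's theorem plays in \cite{EJ}.

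\begin{lem}\label{le:select}
Let $X$ be a finite set in which certain triples of distinct elements are forbidden. Suppose that
\begin{itemize}
\item $X$ has a coloring with $K$ colors and no monochromatic forbidden triple;
\item $X_1,\ldots,X_J\subset X$ are disjoint, and every forbidden triple in their union lies in a single $X_j$;
\item $Q_1,\ldots,Q_n\subset X$ are disjoint, and each of them meets every $X_j$.
\end{itemize}
If $J>K\log n$, one can choose an element of each $Q_i$ without choosing a forbidden triple.
\end{lem}

\begin{proof}
For each $j$ pick a color uniformly and independently, and keep the elements of $X_j$ that have this color. No forbidden triple is kept. The probability that nothing is kept from a given $Q_i$ is at most $(1-1/K)^J<1/n$. So with positive probability something is kept from every $Q_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
All implied constants in this proof are absolute. For a large absolute constant $C_0$, put
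\[
j=\lceil C_0\sqrt{\log n}/d\rceil,\qquad q=3^j,\qquad N=3Aqm.
\]
Take $\Lambda$ from Proposition~\ref{pr:lattice}, let $X=\Lambda\cap[0,1)^d$, and forbid the three-term arithmetic progressions.

We use Behrend's coloring, in the form given in \cite[Lemma 2.2]{korsky}. Let $R=AN^d$ and $s=\lceil\sqrt{\log R}\rceil$. Write each integer in $[0,R)$ with $s$ digits in base $g=\lceil R^{1/s}\rceil$. Color it by the parities of its digits and the sum of their squares. If two integers have the same color, the digit vector of their average is the average of their digit vectors. A sphere contains no three collinear points, so no progression is monochromatic. Pulling this coloring back by (c), we color $X$ with
\[
K\leq2^ssg^2=\exp\big(O(\sqrt{jd+\log n})\big)
\]
colors.

Identify $\Lambda/q\Lambda$ with $(\Z/3^j\Z)^d$. Consider the $J=2^{jd}$ classes whose coordinates have only $0$ and $1$ as ternary digits. For such classes the equation $b+c=2a$ involves no carries, and so it forces $a=b=c$. Let $X_1,\ldots,X_J$ be the intersections of these classes with $X$. By (a), each class meets every cube of side $3Aq/N=1/m$.

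We have $\log J=jd\log2$, while $\log(K\log n)=O(\sqrt{jd}+\sqrt{\log n})$. Since $jd\geq C_0\sqrt{\log n}\geq C_0$, a large enough $C_0$ gives $J>K\log n$. Lemma~\ref{le:select} now provides a progression-free set $S\subset X$ with one point in each of the $n$ cubes.

For distinct $a,b,c\in S$, both $b-c$ and $b+c-2a$ are nonzero vectors of $\Lambda\cap[-2,2]^d$. By \eqref{eq:uv} and (b),
\[
\big|\,|a-b|-|a-c|\,\big|\geq\frac{N^{-d-1}}{2\sqrt d}=\frac{n^{-1-1/d}}{2\sqrt d\,(3Aq)^{d+1}}.
\]
The last denominator is $\exp(O(jd))$, and $jd\leq d+C_0\sqrt{\log n}$.
\end{proof}

The upper bound in Theorem~\ref{th:problem} follows. With $C$ as in Theorem~\ref{th:main}, define $M>0$ by
\[
M^{d+1}=\beta^{-1}\exp\big(-(C+1)(d+\sqrt L)\big).
\]
If $M\geq2$, take $m=\lfloor M\rfloor$. Then $\log n\leq L$, so the set $S$ has margin at least $e^d\beta>2\beta$, and $\delta_H(S)\leq\sqrt d/m\leq2\sqrt d/M$. If $M<2$, a single point has $\delta_H\leq2\sqrt d/M$ and contains no triples. In both cases $\alpha_d^*(\beta)\leq2\sqrt d/M$, which is a bound of the stated form.

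\medskip

For a polyhedral norm, an isosceles triple satisfies one of finitely many linear equations. We arrange that each of these scalar equations implies an equation in a number field of degree $d$, where Behrend's method applies. For that method with general integer coefficients see \cite{ruzsa}.

\begin{proof}[Proof of Theorem~\ref{th:poly}]
Implied constants now depend on the norm, which we write as $\|x\|=\max_{\phi\in\Phi}\phi(x)$ with all $\phi\neq0$. Let $\lambda=2^{1/d}$ and $\mathcal O=\Z[\lambda]\subset\R$. For $w=\sum_{i=0}^{d-1}w_i\lambda^i\in\mathcal O$ put $H(w)=\max|w_i|$. Let $\mathcal O_T$ be the set of $w$ with $0\leq w_i<T$ for all $i$. To the form $\phi(x)=\sum_{i=1}^d\phi_ix_i$ attach $\hat\phi=\sum\phi_i\lambda^{i-1}$. Fix an integer $G\geq4$ such that
\[
H(\hat\phi v-\hat\psi w)\leq G\max(H(v),H(w))\qquad(\phi,\psi\in\Phi,\ v,w\in\mathcal O).
\]
Forbid the triples of distinct $a,b,c\in\mathcal O$ that satisfy
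\begin{equation}\label{eq:forb}
\hat\phi\,(a-b)=\hat\psi\,(a-c)
\end{equation}
for some $\phi,\psi\in\Phi$. Such $\phi$ and $\psi$ are necessarily different.

Given an integer $T\geq2$, put $N=GT$ and $E(w)=\sum w_iN^i$. The map $E:\mathcal O\to\Z$ is additive, and $E(w)\neq0$ if $0<H(w)<N$. For $t\in\mathcal O_T$ set
\[
x(t)=T^{-1}N^{1-d}\big(E(t),E(\lambda t),\ldots,E(\lambda^{d-1}t)\big).
\]
The coefficient of $\lambda^{d-1}$ in $\lambda^{i-1}t$ is $t_{d-i}$, and the other coefficients lie in $[0,2T)$. Hence
\begin{equation}\label{eq:cell}
t_{d-i}\leq Tx(t)_i<t_{d-i}+1.
\end{equation}
Also $\phi(x(t))=T^{-1}N^{1-d}E(\hat\phi t)$. So for any $a,b,c\in\mathcal O_T$ there are $\phi,\psi\in\Phi$ with
\[
\|x(a)-x(b)\|-\|x(a)-x(c)\|=T^{-1}N^{1-d}E\big(\hat\phi(a-b)-\hat\psi(a-c)\big).
\]
The argument of $E$ has $H<N$. Thus a subset of $\mathcal O_T$ with no forbidden triple maps to a set of margin at least $N^{-d}$.

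To color $\mathcal O_T$, let $s=\lceil\sqrt{\log T}\rceil$ and $g=\lceil T^{1/s}\rceil$, and expand $t=\sum_{j<s}g^jt^{(j)}$ with digits $t^{(j)}\in\mathcal O_g$. The color of $t$ records all the integers $\lfloor Gt^{(j)}_i/g\rfloor$, together with $\sum_j(t^{(j)})^2\in\mathcal O$. There are $G^{ds}O(sg^2)^d=\exp(O(\sqrt{\log T}))$ colors. If a monochromatic triple satisfies \eqref{eq:forb}, then the elements
\[
w^{(j)}=\hat\phi(a^{(j)}-b^{(j)})-\hat\psi(a^{(j)}-c^{(j)})
\]
have $H(w^{(j)})<g$ and $\sum g^jw^{(j)}=0$, so they all vanish. The three digit vectors in $\R^s$ are then collinear and lie on a sphere, so they cannot be distinct. Hence no forbidden triple is monochromatic.

Now take $q=\lceil\exp(C_0\sqrt{\log n})\rceil$, with $C_0$ large, and $T=qm$. Let $D$ be a largest color class in the corresponding coloring of $\mathcal O_{\lfloor q/G\rfloor}$. Since $d\geq2$, we have $|D|\geq q$. If \eqref{eq:forb} holds modulo $q$ for $a,b,c\in D$ and $\phi\neq\psi$, then it holds in $\mathcal O$. So two of $a,b,c$ coincide. As $\hat\phi$, $\hat\psi$ and $\hat\phi-\hat\psi$ are nonzero, all three coincide.

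We may therefore apply Lemma~\ref{le:select} to $X=\mathcal O_T$, taking for the $X_j$ the classes modulo $q$ represented in $D$. By \eqref{eq:cell}, the image of each class meets each of the $n$ cubes. For large $C_0$ we have $q>\exp(O(\sqrt{\log(qm)}))\log n$, as the lemma requires. The resulting set has margin at least $(Gqm)^{-d}=n^{-1}\exp(-O(\sqrt{\log n}))$.
\end{proof}

\section{Lower bounds: proof of Theorem~\ref{th:problem}}
\label{s:lower}

Let $S$ have no $\beta$-isosceles triple, and suppose $\delta_H(S)\leq\alpha$. Replace $S$ by a maximal $\alpha$-separated subset, with $n$ points, say. The balls of radius $2\alpha$ about these points cover the cube. A ball of radius $r$ has volume at most $(5r/\sqrt d)^d$, so
\[
n\geq Z^d,\qquad\text{where } Z=\sqrt d/(10\alpha).
\]
All three lower bounds are immediate if $Z<2$, so assume $Z\geq2$. Then $n-2\geq n/2$.

If $\mu(S)>2\beta$, then \eqref{eq:pigeon} gives $Z^d\leq\sqrt d/\beta$. This is the bound for $\alpha_d^*(\beta)$.

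For $\alpha_d(\beta)$ we cannot use \eqref{eq:pigeon}, since two nearby points can be at almost the same distance from a point far from their bisector. Writing $H_{bc}$ for the bisector of $b$ and $c$, we have instead
\begin{equation}\label{eq:bisector}
\big|\,|a-b|^2-|a-c|^2\big|=2\,|b-c|\,\dist(a,H_{bc}).
\end{equation}
Fix $a\in S$ and sort the $n-1$ squared distances from $a$ to the other points. They lie in $[0,d]$, and by \eqref{eq:bisector} each of the $n-2$ gaps is at least $2\alpha\beta$. Hence $n\alpha\beta\leq d$, and so $Z^{d-1}\leq10\sqrt d/\beta$. This gives $\alpha\geq c\sqrt d\,\beta^{1/(d-1)}$.

For the last bound we let $a$ vary, and allow constants to depend on $d$. Now $n\asymp\alpha^{-d}$. For each $a$, at least half of the gaps are at most $\gamma=2d/(n-2)=O(\alpha^d)$. By \eqref{eq:bisector}, this produces $\Omega(n^2)$ triples $(a,b,c)$ with
\[
\alpha\leq|b-c|\leq r:=\frac{\gamma}{2\beta},\qquad \dist(a,H_{bc})\leq\frac{\gamma}{2\alpha}=O(\alpha).
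\]
Because $S$ is $\alpha$-separated, there are $O(n(r/\alpha)^d)$ possible pairs $(b,c)$, and $O(\alpha^{1-d})=O(n\alpha)$ possible points $a$ for each pair. Thus $(r/\alpha)^d\alpha=\Omega(1)$, that is, $r=\Omega(\alpha^{1-1/d})$. It follows that $\beta=\gamma/(2r)=O(\alpha^{d-1+1/d})$. This completes the proof of Theorem~\ref{th:problem}. \qed

\medskip

We also check that Proposition~\ref{pr:lattice} is sharp. Suppose a lattice meets every cube of side $h\leq1/2$. Comparing two adjacent cubes gives a nonzero lattice vector $v\in[-2h,2h]^d$. The unit cube contains at least $\lfloor1/h\rfloor^d$ lattice points, and their inner products with $v$ lie in an interval of length $2dh$. So two of these points differ by a vector $u\neq0$ with $|u\cdot v|=O_d(h^{d+1})$. For rectangular planar lattices, this is the argument used in \cite[Proposition 2.2]{BBRR} to find close eigenvalues of a rectangle.

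\section{Topology: proof of Theorem~\ref{th:top}}
\label{s:top}

We first need a way to multiply lengths. Given four points $P,Q,R,S$ in the plane, call $PQ$ and $SR$ the {\em bases}, $PS$ and $QR$ the {\em legs}, and $PR$ and $QS$ the {\em diagonals}. The points form a {\em frame} if both diagonals are longer than both legs, and both legs are longer than both bases. Each of these conditions compares two segments with a common endpoint, so it is a triplet comparison. An isosceles trapezoid with bases $a,b$ and legs $c$ has diagonals $\sqrt{ab+c^2}$, by Ptolemy's theorem. For a general frame the identity survives as two inequalities.

\begin{lem}\label{le:frame}
In a frame with bases of lengths $a$ and $b$,
\[
(\text{shorter diagonal})^2-(\text{longer leg})^2\ \leq\ ab\ \leq\ (\text{longer diagonal})^2-(\text{shorter leg})^2.
\]
\end{lem}

\begin{proof}
Put $u=Q-P$, $w=R-S$ and $z=(R+S-P-Q)/2$. The diagonals are the vectors $z\pm(u+w)/2$, and the legs are $z\pm(u-w)/2$. So the two outer expressions equal $u\cdot w-e$ and $u\cdot w+e$, where
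\[
e=|z\cdot(u+w)|+|z\cdot(u-w)|=2\max(|z\cdot u|,|z\cdot w|).
\]
The first inequality follows at once.

In a frame $u\cdot w>e$, so the angle $\varphi$ between $u$ and $w$ is acute. Let $M=\max(a,b)$. Averaging the squared legs gives $|z|^2+|u-w|^2/4>M^2$. Since $|u-w|^2\leq2M^2$, we get $|z|>M/\sqrt2$. In the plane,
\[
|z|\,ab\sin\varphi=|(z\cdot u)w-(z\cdot w)u|\leq Me.
\]
Hence $ab\sin\varphi\leq\sqrt2\,e<\sqrt2\,ab\cos\varphi$, and so $\tan(\varphi/2)\leq\frac12\tan\varphi<1/\sqrt2$. Therefore $ab-u\cdot w=ab\sin\varphi\,\tan(\varphi/2)\leq e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:top}]
{\em Step 1: inequalities for $\Delta$.} After barycentric subdivision, we may assume that $\Delta$ has vertices $1,\ldots,k$ and that any pairwise adjacent vertices span a face. Given positive lengths $\ell_*,\ell_0,\ldots,\ell_k$, put $y_i=\ell_i-\ell_*$ and consider the system
\begin{equation}\label{eq:system}
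y_0>0,\qquad y_1+\cdots+y_k>ky_0,\qquad y_iy_j<y_0^2\quad(i,j\text{ distinct nonadjacent vertices}).
\end{equation}
For any solution, the vertices $i$ with $y_i>y_0$ span a nonempty face. Let $\rho$ be the point of $\Delta$ with barycentric coordinates proportional to $\max(y_i-y_0,0)$. It depends continuously on the lengths, and is unchanged when they are all scaled.

Conversely, for $\xi\in\Delta$ with barycentric coordinates $\xi_i$ and any $\eps>0$, the lengths
\begin{equation}\label{eq:section}
\ell_*=1,\qquad\ell_0=1+\eps/(2k),\qquad\ell_i=1+\eps\xi_i
\end{equation}
solve \eqref{eq:system}. Their image under $\rho$ lies in the smallest face containing $\xi$. So the composite map $\Delta\to\Delta$ is homotopic to the identity, along straight lines.

Multiply the linear inequalities in \eqref{eq:system} by $\ell_*$ and expand. Each inequality of the system then takes the form
\begin{equation}\label{eq:sums}
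a_1b_1+\cdots+a_\tau b_\tau<a_1'b_1'+\cdots+a_\tau'b_\tau',
\end{equation}
where every factor is one of the lengths. The two sides have equally many terms because they agree when all the lengths are $1$.

\medskip\noindent
{\em Step 2: comparisons of segments.} We assemble a collection of {\em pieces}, each with a specified {\em rest shape}. For each of $\ell_*,\ell_0,\ldots,\ell_k$ take a {\em bar}, that is, a pair of points, of rest length $1$. Take one more bar $c$, of rest length $2$. For each side of each inequality \eqref{eq:sums} take $\tau$ frames. At rest, the $s$th frame is a rectangle with bases $1$, legs $\sqrt{s+3}$ and diagonals $\sqrt{s+4}$. Impose the following conditions.
\begin{itemize}
\item On the left side, the bases of frame $s$ are longer than the bars $a_s$ and $b_s$ respectively. Both its legs are longer than both diagonals of frame $s-1$, or than $c$ if $s=1$.
\item On the right side the same holds for $a_s',b_s'$, with ``shorter'' in place of ``longer''.
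\item Both diagonals of the last left frame are shorter than both diagonals of the last right frame.
\end{itemize}
Each single condition has the form $|e|<|e'|$, for segments $e,e'$ of equal rest length in different pieces. We call it a {\em wire}.

Suppose the quadruples are frames and all the wires hold. By Lemma~\ref{le:frame} and induction, the last left frame has a diagonal of squared length at least $c^2+\sum a_sb_s$, and the last right frame has one of squared length at most $c^2+\sum a_s'b_s'$. So the bars satisfy \eqref{eq:system}.

In the other direction, give the bars the lengths \eqref{eq:section} and $c=2$. Make each frame in turn an isosceles trapezoid whose bases and legs differ by $\eta$, in the required direction, from the segments named in the first two conditions. Since \eqref{eq:sums} is strict and $\Delta$ is compact, for each small $\eps$ and all sufficiently small $\eta>0$ every wire holds for every $\xi\in\Delta$.

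\medskip\noindent
{\em Step 3: the rest configuration.} Place the pieces disjointly in the plane, in their rest shapes. For each wire $|e|<|e'|$, join an endpoint of $e$ to an endpoint of $e'$ by a polygonal path with at least five edges, all having the rest length of $e$. Using enough edges, we can arrange that all points are distinct and that no three consecutive vertices of a path are collinear. Call a pair of points {\em rigid} if it lies in one piece or is an edge of a path.

We can also arrange that a tie $|a-b|=|a-c|$ occurs only when both $\{a,b\}$ and $\{a,c\}$ are rigid. To see this, suppose there is a tie in which $\{a,b\}$ is not rigid. Remove from each path one interior vertex other than $a,b,c$. Each removed vertex is a transversal intersection of two circles, so it can be restored after any small motion of the other points.

In the graph of rigid pairs that remains, each component is a piece with some paths hanging from it. So either $a$ and $b$ are separated by a cut vertex $h$, or they lie in different components, in which case let $h$ be any unused point of the plane. After deleting $h$, the points $a$ and $b$ lie in different components, at least one of which misses $c$. Rotate that component about $h$. This preserves all rigid distances. Of the three points it moves only $a$ or only $b$, along a circle centered at $h\notin\{a,b\}$. The tie holds at no more than two points of this circle, so an arbitrarily small rotation destroys it. A small enough motion creates no new tie, and so finitely many steps remove all the unwanted ones.

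Take a square containing the configuration in its interior, to be rescaled to $[0,1]^2$. Add further points until the Hausdorff distance, after rescaling, is at most $\alpha/2$. Choosing each off a finite union of lines and circles, we create no new ties.

\medskip\noindent
{\em Step 4: the map $\sigma$.} For $\xi\in\Delta$, give the pieces the shapes found in Step 2. Number the wires $1,2,\ldots$. If the $j$th wire is $|e|<|e'|$, give the edges of its path lengths in arithmetic progression from $|e|+j\theta$ to $|e'|-j\theta$. Take $\theta>0$ so small that these lengths increase along the path for every $\xi$.

These lengths can be realized continuously in $\xi$. In each piece keep one vertex, and the direction of one segment at it, fixed. In each path keep the directions of all edges but the last two, and find the last interior vertex by intersecting two circles. Leave the added points where they are. Call the resulting tuple $\sigma(\xi)$. When $\eps$, $\eta$ and $\theta$ are chosen small, in that order, $\sigma(\xi)$ is uniformly close to the rest configuration. It then lies in the square, has Hausdorff distance at most $\alpha$, and agrees with the rest configuration on every comparison that was not tied.

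There are two kinds of tie at rest. At an interior vertex of a path, the two edges are tied, and in $\sigma(\xi)$ the later one is longer. At a vertex of a piece, the segments of that piece have distinct rest lengths. So a class of tied segments there consists of one segment $e$ of the piece, together with end edges of paths for wires involving $e$. In $\sigma(\xi)$ their lengths differ from $|e|$ by distinct multiples of $\theta$ that do not depend on $\xi$.

Thus all the tuples $\sigma(\xi)$ have positive margin and are weakly isotonic to one another. Let $x$ be any one of them, so that $\sigma$ maps $\Delta$ into $P_x$. In every tuple of $P_x$ the quadruples are frames. Moreover the lengths increase from $e$ along each path to $e'$, since consecutive segments share an endpoint. So all the wires hold, and the bars satisfy \eqref{eq:system}. The map $\rho$ of Step 1 is therefore defined on all of $P_x$, and it has the required properties.
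\end{proof}

\section{The remaining gap}

For a set with $\delta_H\leq\alpha$ in a fixed dimension $d\geq2$, we have placed the largest possible Euclidean margin between $\alpha^{d+1+o(1)}$ and $O(\alpha^d)$. Since Proposition~\ref{pr:lattice} is sharp, a better exponent cannot come from a better uniform bound on inner products in a lattice. By Theorem~\ref{th:poly}, a power saving in the opposite bound would have to use a property of the Euclidean norm that $\ell_1$ lacks. The first case is the following.

\begin{prob}
Divide the unit square into $n$ equal squares and choose a point in each. Must the margin be at most $n^{-3/2+o(1)}$?
\end{prob}

\end{document}
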